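# On the Price of Robustness in Goodness-of-Fit Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness-of-fit test is robust if it keeps its level when a fraction $\epsilon$ of the data is contaminated. Liu and Briol obtain such a test by enclosing Huber's contamination model in a kernel Stein discrepancy ball, and observe that this costs power. We determine how much of the cost is unavoidable. For Hölder-smooth alternatives separated in total variation, we find the minimax separation under three null sets: the best kernel ball containing Huber's model, the best such ball of any integral probability metric, and Huber's model itself. The three rates can differ by powers of the sample size $n$, and are attained by statistics of degree two, four and three, respectively. Our bounds match up to constants, except in one regime where they differ by at most a factor $\log n$. The last two rates improve polynomially on those supplied by discrete tolerant testing. We also show that contamination of order $n^{-1/2}$ is compatible with the classical minimax rate exactly when the dimension is at most twelve times the smoothness.

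## 1. Introduction

A goodness-of-fit (GOF) test uses $n$ independent observations from a distribution $Q$ to decide whether a model $P$ should be rejected. Tests based on the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) are popular because they do not need the normalizing constant of $P$. Like all consistent tests, they eventually reject a useful model when a small fraction of the data is corrupted.

Liu and Briol (2025) study this problem under the contamination model of Huber (1965). They prove that the KSD test with a tilted kernel is insensitive to a contamination ratio $\epsilon_n=o(n^{-1/2})$. For larger ratios, they take as null set a KSD ball that contains Huber's model. They point out that the ball also contains distributions one would like to reject, and they leave minimax optimality open. This raises three questions. Can a better kernel remove the loss of power? If not, can a ball of some other discrepancy do so? And what loss remains for a test that is calibrated on Huber's model alone?

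The closest work is on *tolerant testing*, where the null set is an $L_1$ ball (Ingster, 2001). Canonne et al. (2022) settle the discrete problem up to a logarithmic factor, and Acharya et al. (2021) obtain similar rates for adversarial corruption. Kania et al. (2025) treat Gaussian sequences and smooth models. They describe three regimes: tolerance is at first free, the separation then grows like the square root of the tolerance, and finally testing is as hard as estimation. Robust tests based on the maximum mean discrepancy (MMD) are studied by Sun and Zou (2023) and Schrab and Kim (2025), with alternatives separated in the MMD itself.

We consider smooth alternatives and find a different picture, because contamination can add mass in narrow spikes whereas a smooth alternative cannot. Table 1 collects the results.

1. In Section 3, we find the best separation available from a kernel ball, and from a ball of any integral probability metric. The lower bounds cover every test calibrated on the ball.
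2. In Section 4, we find the minimax separation for Huber's model itself. It is attained by a test that compares a second moment with a third, and that uses only an unnormalized density and crude bounds on the model. For every dimension and smoothness, there is a range of $\epsilon$ in which this test beats all balls by a power of $n$.

| Null set | Minimax separation | Degree of statistic | Result |
|---|---|---|---|
| Best kernel ball | $\max\{r_0,\ \epsilon^{2/(2+\kappa)}\}$ | 2 | Theorem 1 |
| Best ball | $\max\{r_0,r_1,r_2,r_3,r_4,\epsilon\}$ | at most 4 | Theorem 2 |
| Huber's model | $\max\{r_0,r_1,r_2,r_3,\epsilon\}$ | 3 | Theorem 3 |

*Table 1. Summary of results. Here $\kappa$ is the ratio of dimension to smoothness, and the rates $r_i$ are defined in (1). The term $r_3$ is determined up to a factor $\log n$, and all others up to constants.*

## 2. Background

The model $P$ has a continuous positive density $p$ on $\mathbb R^d$. We write $K=[0,1]^d$, $p_-=\min_K p\le 1$ and $p_+=\max_K p$, and denote total variation distance by $\mathrm{TV}$. We fix $s,L>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$, and put $\kappa=d/s$ and $\ell=\lceil s\rceil-1$.

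Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,s,L,\alpha,\beta,p_-,p_+$. All theorems hold for every $\epsilon\in(0,1]$ and every $n$ larger than such a constant.

### 2.1 Uncertainty Sets and Robust Tests

Huber's model is
$$\mathcal P(P;\epsilon)=\{(1-\epsilon)P+\epsilon R:\ R\text{ a probability measure}\}=\{Q:\ Q\ge(1-\epsilon)P\}.$$
A *ball* is a set $\{Q:\sup_{g\in\mathcal G}|\mathbb E_Qg-\mathbb E_Pg|\le\theta\}$, where $\mathcal G$ is any class of $P$-integrable functions and $\theta<\infty$. An example is $\mathcal B^{\rm TV}(\epsilon)=\{Q:\mathrm{TV}(Q,P)\le\epsilon\}$, which contains $\mathcal P(P;\epsilon)$.

A *kernel ball* is a set $\{Q:\|\mathbb E_Q\Phi\|\le\theta\}$, where $\Phi$ is a measurable map into a separable Hilbert space with $\mathbb E_P\Phi=0$. Kernel balls include MMD balls, and KSD balls for any base kernel, tilting and Stein operator. The robust KSD test of Liu and Briol (2025) uses $\theta=\epsilon\sup_x\|\Phi(x)\|$. It rejects when $\|n^{-1}\sum_i\Phi(X_i)\|$ exceeds $\theta$ plus a non-negative bootstrap quantile. We allow $\mathcal G$, $\Phi$ and $\theta$ to depend on $n$, $\epsilon$ and $P$.

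Following the same authors, a test is *quantitatively robust* to a set $\mathcal P_0$ if its rejection probability is at most $\alpha$ throughout $\mathcal P_0$. A sequence of tests is *qualitatively robust* to $\mathcal P(P;\epsilon_n)$ if its rejection probabilities under $Q$ and under $P$ differ by $o(1)$, uniformly over $Q\in\mathcal P(P;\epsilon_n)$.

### 2.2 Minimax Separation

Both notions constrain a test only near $P$. We measure their cost by the power that remains against smooth, uncontaminated alternatives.

Let $\|f\|_{C^s}$ be the largest of the supremum norms of the derivatives of $f$ up to order $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Let $\mathcal F$ consist of the functions on $\mathbb R^d$ that vanish outside $K$ and have $\|f\|_{C^s}\le L$. The alternatives are the probability measures in
$$\mathcal Q(\delta)=\{Q=(1+f)P:\ f\in\mathcal F,\ \mathrm{TV}(Q,P)\ge\delta\}.$$
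The *minimax separation* $\delta_n^*(\mathcal P_0)$ is the infimum of those $\delta$ for which some test, possibly randomized, is quantitatively robust to $\mathcal P_0$ and has power at least $1-\beta$ on $\mathcal Q(\delta)$. It can only increase when $\mathcal P_0$ is enlarged.

Let $A_n=(\log n/n)^{1/(2+\kappa)}$, which is the rate for estimating $f$ in supremum norm. Define
$$
\begin{gathered}
r_0=n^{-\frac{2}{4+\kappa}},\qquad r_1=\Big(\frac{\epsilon}{n^{3/2}}\Big)^{\frac1{4+\kappa}},\qquad r_2=\Big(\frac{\epsilon}{n^{3}}\Big)^{\frac1{4+2\kappa}},\\
r_3=\sqrt{\epsilon A_n},\qquad r_4=\min\Big\{\sqrt\epsilon,\ \Big(\frac{\epsilon}{n}\Big)^{\frac4{12+3\kappa}}\Big\},
\end{gathered}\tag{1}
$$
and
$$\overline r=\max\{r_0,r_1,r_2,r_3,\epsilon\},\qquad \underline r=\max\{r_0,r_1,r_2,r_3/\log n,\epsilon\}.$$

The rate $r_0$ is the classical one for a point null (Ingster, 1993; Arias-Castro et al., 2018). The best earlier guarantee we know for a contaminated null comes from binning the data into about $\delta^{-\kappa}$ cells and applying Theorem 2.1 of Canonne et al. (2022). It gives a separation of order
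$$\max\big\{r_0,\ (\epsilon^2/n)^{1/(4+\kappa)},\ (\epsilon/n)^{1/(2+\kappa)},\ \epsilon\big\}.\tag{2}$$

## 3. The Limits of Tests Based on Balls

We first consider kernel balls and then arbitrary balls.

### 3.1 Kernel Balls are not Optimal for Any Kernel

The first result, proved in Appendix A.3, optimizes over all kernels at once.

**Theorem 1.** *Let $\mathcal B$ be a kernel ball of radius $\theta$ that contains $\mathcal P(P;\epsilon)$. Then some $Q\in\mathcal Q(c\,\epsilon^{2/(2+\kappa)})$ has $\|\mathbb E_Q\Phi\|\le\theta/2$, and*
$$\delta^*_n(\mathcal B)\gtrsim\max\{r_0,\epsilon^{2/(2+\kappa)}\}.$$
*The reverse inequality holds for some kernel ball containing $\mathcal P(P;\epsilon)$.*

Thus a kernel ball always hides smooth alternatives at distance $\epsilon^{2s/(2s+d)}$, however large the sample. Theorem 3 will show that the unavoidable distance in large samples is only of order $\epsilon$. The ball attaining the bound uses a histogram kernel.

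Poor tolerance of the $\chi^2$ statistic is known (Kania et al., 2025, Lemma 1; see also the discussion of $\ell_2$ testers in Canonne et al., 2022). Theorem 1 says that no other kernel does better.

**Remark 1 (The robust KSD test).** The bootstrap test of Liu and Briol is calibrated only asymptotically, but the theorem applies to it directly. Under the distribution $Q$ above, rejection requires $\|n^{-1}\sum_i\Phi(X_i)-\mathbb E_Q\Phi\|>\theta/2$. The mean square of this norm is at most $\theta^2/(n\epsilon^2)$. The power is therefore at most $4/(n\epsilon^2)$, for any kernel chosen before seeing the data.

### 3.2 Total Variation Gives the Best Ball

The next result is proved in Appendices A.4 and A.5.

**Theorem 2.** *Every ball $\mathcal B$ containing $\mathcal P(P;\epsilon)$ satisfies $\delta_n^*(\mathcal B)\gtrsim\max\{\underline r,r_4\}$. Conversely, $\delta_n^*(\mathcal B^{\rm TV}(\epsilon))\lesssim\max\{\overline r,r_4\}$.*

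The term $r_4$ is the cost of symmetry. A ball that allows mass to be added in narrow spikes must also allow mass to be removed in narrow troughs. Spikes and troughs together can imitate three moments of a smooth alternative, and the difference first appears in the fourth.

## 4. Optimal Tests for Huber's Uncertainty Set

We now calibrate on Huber's model alone, and then return to qualitative robustness.

### 4.1 A Third-Moment Test

Suppose for the moment that $Q\in\mathcal P(P;\epsilon)$ has a density. Then $g=dQ/dP-(1-\epsilon)$ is non-negative with mean $\epsilon$, so
$$(\mathbb E_Pg^2)^2\le\epsilon\,\mathbb E_Pg^3.$$
Contamination can therefore produce a second moment $\delta^2$ only by producing a third moment of at least $\delta^4/\epsilon$.

Under a smooth alternative, a pilot estimate can locate and discard the region where $g$ is much larger than $A_n+\epsilon$. On the remaining region, the third moment is at most of order $A_n+\epsilon$ times the second. The test exploits this contrast.

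We first make the model uniform by rejection sampling with
$$\rho(x)=\mathbb 1_K(x)\,p_-/p(x).$$
This ratio does not involve the normalizing constant. Let $\tilde Q$ be the law of an accepted point. For a partition of $K$ into $J$ equal cubes $I_j$, put $f_j=J\tilde Q(I_j)-1$. Given cell counts $N_j$ from a sample of $\mathrm{Poisson}(N)$ size, a set $W$ of cells and a shift $\zeta\in[0,1]$, define
$$Y_{j,m}=\sum_{i=0}^m\binom mi(\zeta-1)^{m-i}\Big(\frac JN\Big)^iN_j(N_j-1)\cdots(N_j-i+1),\qquad U_m=\frac1J\sum_{j\in W}Y_{j,m}.\tag{3}$$
Then $Y_{j,m}$ is unbiased for $g_j^m$, where $g_j=f_j+\zeta$.

> **Algorithm 1.** Third-moment test for contamination ratio $\epsilon$ and separation $\delta$.
> 1. Keep each $X_i$ independently with probability $\rho(X_i)$.
> 2. From the kept points, form two disjoint batches of independent $\mathrm{Poisson}(N)$ sizes, where $N=\gamma_0n/8$. Do not reject if there are too few points.
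> 3. Use a grid of $J\asymp\delta^{-\kappa}$ cells. Set $\epsilon'=2\epsilon/p_-$, $\delta_1=c_1\delta$ and $B=\delta_1^2/(48\epsilon')$.
> 4. Compute pilot estimates $\hat f_j$ from the first batch, and set $W=\{j:\hat f_j\le B/10\}$.
> 5. Compute $U_2$ and $U_3$ from the second batch, with $\zeta=\epsilon'$.
> 6. Reject if $U_2-U_3/B>\delta_1^2/4$.

The constants $\gamma_0,c_1$, the grid and the pilot are specified in Appendix A.2. Setting them requires only a lower bound on $p_-$ and an upper bound on $p_+$, together with $d$, $s$ and $L$. Our main result is proved in Appendices A.4 and A.5.

**Theorem 3.** *It holds that*
$$\underline r\ \lesssim\ \delta_n^*(\mathcal P(P;\epsilon))\ \lesssim\ \overline r.$$
*The upper bound is attained by Algorithm 1 with $\delta$ a large constant multiple of $\overline r$.*

To read the theorem, write $\epsilon=n^{-t}$ and $t_1=2(1+\kappa)/(2+\kappa)^2$. When $\kappa\le12$ we have $r_2\le\max\{r_0,r_1\}$, and there are four regimes.

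| Range of $t$ | Minimax separation |
|---|---|
| $t\ge1/2$ | $r_0$ |
| $t_1<t<1/2$ | $r_1$ |
| $1/(2+\kappa)\le t\le t_1$ | $r_3$, up to a factor $\log n$ |
| $t<1/(2+\kappa)$ | $\epsilon$ |

When $\kappa>12$, the term $r_2$ adds a fifth regime. There the grid has more than $n^{3/2}$ cells, so clean data rarely place three points in one cell.

**Remark 2 (Comparison of the rates).** Comparing exponents gives three gaps, each a power of $n$.

- Every kernel ball is suboptimal for $0<t<(2+\kappa)/(4+\kappa)$.
- Every ball is suboptimal for $t_1<t<\min\{1/2,\,3/(2+\kappa)\}$. This interval is non-empty for every $\kappa$.
- The upper bounds in Theorems 2 and 3 both improve on (2) for $1/(2+\kappa)<t<1/2$.

For example, take $d=4$, $s=1$ and $\epsilon=n^{-1/3}$. The best kernel ball gives $n^{-1/9}$, the bound (2) gives $n^{-5/24}$, the best ball gives $n^{-2/9}$, and the optimum is $n^{-11/48}$.

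**Remark 3 (Connection to other testing problems).** The discrete rate behind (2) is nearly optimal for unrestricted alternatives. Our gain relies on the pointwise nature of Hölder smoothness, and we do not claim it for smoothness measured by an integral norm. Huber's null is a positivity constraint, which links it to the regression problem of Juditsky and Nemirovski (2002). Finally, $\delta=r_1$ can be rewritten as $n\asymp J^{2/3}\epsilon^{2/3}\delta^{-8/3}$. A term of this form also occurs in Gaussian mean testing against an oblivious adversary (Canonne et al., 2023).

### 4.2 The Best Degree of Qualitative Robustness

Theorem 3 also identifies how much qualitative robustness an optimal test can have. The proof is in Appendix A.6.

**Corollary 4.** *Let $\epsilon_n\downarrow0$ and $t_*=\max\{1/2,\,(\kappa-4)/(\kappa+4)\}$. The following are equivalent.*

1. *For every $\Lambda_n\to\infty$, some sequence of tests is qualitatively robust to $\mathcal P(P;\epsilon_n)$, has Type-I error tending to zero under $P$, and has power tending to one uniformly on $\mathcal Q(\Lambda_nr_0)$.*
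2. *$\epsilon_n=O(n^{-t_*})$.*

The exponent $1/2$ obtained by Liu and Briol is therefore a barrier for all rate-optimal tests. It is attainable if and only if $d\le12s$. By Theorem 1, tests calibrated on a kernel ball keep the rate $r_0$ only while $\epsilon\lesssim n^{-(2+\kappa)/(4+\kappa)}$.

## 5. Conclusion and Discussion

The loss of power in a robust kernel test has three sources: the Hilbert geometry of the ball, the symmetry of the ball, and the contamination itself. Theorems 1 to 3 separate them, and show that the first two can be removed.

Three limitations remain. Firstly, our bounds differ by up to a factor $\log n$ where $r_3$ dominates. Secondly, our power guarantees concern uncontaminated alternatives. The lower bounds remain valid if the alternatives may also be contaminated, but need not then be sharp. Thirdly, Algorithm 1 requires knowledge of $s$, and we have not optimized its constants.

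## Appendix A. Proofs of Theoretical Results

*Overview of proofs.* The lower bounds use random perturbations with matching moments, a method developed by Ingster (1993, 2001), Lepski et al. (1999) and Cai and Low (2011). The upper bounds combine a pilot estimate with unbiased estimates of polynomials, as is common in functional estimation (Wu and Yang, 2016).

### A.1 Preliminary Results for the Lower Bounds

Given $A\in(0,1]$, divide $[0,1/2]^d$ into $J=\lceil A^{-1/s}\rceil^d\asymp A^{-\kappa}$ equal cubes $I_j$. Fix a non-zero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\varphi_j$ be its copy rescaled to $I_j$. Fix a smooth $\chi\ge0$ with compact support in $(1/2,1)^d$, scaled so that $\int\chi\,dP=1$.

Put $\omega_j=\int\varphi_j\,dP\asymp1/J$, so that $\sum_j\omega_j\le1$. For $\xi\in\mathbb R^J$, define
$$S_\xi=\sum_j\omega_j\xi_j,\qquad f_\xi=\sum_j\xi_j\varphi_j-S_\xi\chi,\qquad Q_\xi=(1+f_\xi)P.$$
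Then $\int f_\xi\,dP=0$. Whenever $f_\xi\ge-1$, the measure $Q_\xi$ is a probability measure and
$$\tfrac12\sum_j\omega_j|\xi_j|\le\mathrm{TV}(Q_\xi,P)\le\sum_j\omega_j|\xi_j|.\tag{4}$$
The supports are disjoint, so $\|f_\xi\|_{C^s}\lesssim\max_j|\xi_j|/A$. Hence there is a constant $c_0\le1/2$ such that $\max_j|\xi_j|\le c_0A$ implies $f_\xi\in\mathcal F$ and $|f_\xi|\le1$.

A *prior* is a finitely supported law on $[-1,\infty)$ with mean zero. Let $\Pi_\xi$ be the law of a Poisson process with intensity $2n(1+\sum_j\xi_j\varphi_j)P$. Let $\Pi_\pi$ be its mixture when the $\xi_j$ are drawn independently from a prior $\pi$. Set $\lambda=2n\max_jP(I_j)\asymp nA^\kappa$.

**Lemma 5 (From priors to separation).** *There is a constant $\eta>0$ with the following property. Let $A\le\eta$ and $a>0$, and let $\pi_0,\pi_1$ be priors such that*

1. *$\pi_1$ is supported in $[-c_0A,c_0A]$ and $\pi_1(|\xi|\ge a)\ge1/13$;*
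2. *$\mathbb E_{\pi_0}|\xi|\le\eta\epsilon$;*
3. *$\lambda\,\mathbb E_{\pi_i}\xi^2\le\eta$ for $i=0,1$, and $\mathrm{TV}(\Pi_{\pi_0},\Pi_{\pi_1})\le\eta$.*

*Then $\delta_n^*(\mathcal B^{\rm TV}(\epsilon/2))\gtrsim a$ for large $n$. If $\pi_0$ is supported in $[-\epsilon,\infty)$, then also $\delta_n^*(\mathcal P(P;\epsilon))\gtrsim a$.*

*Proof.* Under $\pi_0$, Markov's inequality gives $\sum_j\omega_j|\xi_j|\le\sqrt\eta\,\epsilon$ with probability at least $1-\sqrt\eta$. For small $\eta$, this event implies $|S_\xi|\chi\le\epsilon$, and so $Q_\xi\in\mathcal B^{\rm TV}(\epsilon/2)$ by (4). If in addition all $\xi_j\ge-\epsilon$, then $f_\xi\ge-\epsilon$ and $Q_\xi\in\mathcal P(P;\epsilon)$.

Under $\pi_1$, at least $J/26$ coordinates satisfy $|\xi_j|\ge a$ with probability $1-O(1/J)$. In that case $Q_\xi\in\mathcal Q(ca)$ by (4).

Suppose a test has errors at most $\alpha$ on the null set and $\beta$ on $\mathcal Q(ca)$. Apply it to $n$ randomly chosen points of a Poisson process, and do not reject if there are fewer points. Under intensity $2nQ_\xi$, this changes its rejection probability by $o(1)$.

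The squared Hellinger distance between two Poisson laws is at most that between their intensities. For the intensity $2nQ_\xi$ and the intensity of $\Pi_\xi$, the latter is
$$2n\int\big(\sqrt{1-S_\xi\chi}-1\big)^2dP\lesssim nS_\xi^2.$$
Moreover, $n\,\mathbb ES_\xi^2\le\lambda\,\mathbb E_{\pi_i}\xi^2\le\eta$. Averaging over the two priors gives
$$1-\alpha-\beta\le\eta+C\sqrt\eta+O(1/J)+o(1).$$
Since $J\ge\eta^{-\kappa}$, this is false for small $\eta$ and large $n$. ∎

**Lemma 6 (Distance between mixtures).** *Let $\Delta_i=\mathbb E_{\pi_0}\xi^i-\mathbb E_{\pi_1}\xi^i$, $\Gamma=\sum_{i\ge1}\lambda^i\Delta_i^2/i!$ and $V=\mathrm{TV}(\Pi_{\pi_0},\Pi_{\pi_1})$.*

*(a) $V\le J\sqrt\Gamma$.*

*(b) Suppose $\pi_1$ is uniform on $\{-a,a\}$ with $0<a\le1/2$, both priors are supported in $[-1,B]$, and $\lambda(1+B)a^2\le e^{-2}$. Then $V^2\le2J\Gamma+2Je^{-1/a^2}$.*

*(c) If $\Delta_2=0$, then $V\le J\lambda^3(\mathbb E_{\pi_0}|\xi|^3+\mathbb E_{\pi_1}|\xi|^3)$.*

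*Proof.* Both mixtures are products over the cubes, times a common factor. On $I_j$, take expectations under the Poisson process with intensity $2nP$. The likelihood ratio for $\xi_j=z$ is
$$L_z=e^{-2nz\omega_j}\prod_x(1+z\varphi_j(x)),$$
where the product is over the points in $I_j$. We have $\mathbb EL_zL_{z'}=\exp(\lambda_jzz')$ with $\lambda_j=2n\int\varphi_j^2\,dP\le\lambda$. Writing $\bar L_i=\int L_z\,\pi_i(dz)$ and expanding the exponential gives
$$\mathbb E(\bar L_0-\bar L_1)^2\le\Gamma.$$
Part (a) follows from the Cauchy–Schwarz inequality and subadditivity of total variation.

For (b), suppose $I_j$ holds at most $a^{-2}$ points. Then
$$\bar L_1\ge\sqrt{L_aL_{-a}}\ge(1-a^2)^{1/(2a^2)}\ge1/2.$$
Under either mixture, the count in $I_j$ is conditionally Poisson with mean at most $\lambda(1+B)\le e^{-2}a^{-2}$. By the Chernoff bound, it exceeds $a^{-2}$ with probability at most $e^{-1/a^2}$. Splitting on this event yields
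$$\mathbb E\big(\bar L_0^{1/2}-\bar L_1^{1/2}\big)^2\le2\Gamma+2e^{-1/a^2}.$$
Squared Hellinger distance is subadditive over products and dominates $V^2$, which proves (b).

For (c), Leibniz's rule shows that, for $z\ge-1$,
$$|\partial_z^3L_z|\le\partial_y^3\big|_{y=0}\Big\{e^{-2n(z-y)\omega_j}\prod_x\big(1+(z+y)\varphi_j(x)\big)\Big\}.$$
The expression in braces is a power series in $y$ with non-negative coefficients, and its expectation is $e^{4ny\omega_j}$. Hence $\mathbb E|\partial_z^3L_z|\le8\lambda^3$. So $L_z$ differs from its quadratic Taylor polynomial at zero by at most $\frac43\lambda^3|z|^3$ in $L_1$. That polynomial has the same average under both priors. Summing over the cubes proves (c). ∎

**Lemma 7 (Priors with many equal moments).** *Let $m\ge2$ and $0<a\le B/2$. There are $\mu\in[0,40a^2/B]$ and finitely supported mean-zero laws $\pi_0,\pi_1$ with the same first $m$ moments, such that $\pi_0$ is supported in $[-\mu,m^2B]$, $\pi_1$ is supported in $[-a-\mu,m^2B]$, and $\pi_1(\xi\le-a)\ge1/13$.*

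*Proof.* Take the nodes $0$, $a$ and $y_i=i^2B$ for $1\le i\le m$. Lagrange interpolation gives weights $w_y$ with $F(-a)=\sum_yw_yF(y)$ for all polynomials $F$ of degree at most $m+1$. Since $\prod_j(1+a/y_j)\le e^{\pi^2/12}<3$,
$$w_0=2\prod_j\Big(1+\frac a{y_j}\Big)\in(0,6),\qquad w_a=-\prod_j\frac{y_j+a}{y_j-a}<0.$$
For the other nodes,
$$|w_{y_i}|=\frac{2a^2}{y_i(y_i-a)}\prod_{j\ne i}\frac{y_j+a}{|y_j-y_i|}\le\frac{12a^2}{y_i^2}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}\le\frac{24a^2}{y_i^2},$$
because the last product equals $2(m!)^2/((m-i)!\,(m+i)!)\le2$.

Let $\nu_0$ put mass $w_y$ on each node with $w_y>0$. Let $\nu_1$ put mass $|w_y|$ on each remaining node and mass one on $-a$. These measures have the same moments of orders $0,\dots,m$. Their common mass lies between $1$ and $6+6\sum_ii^{-4}<13$.

The measure $\nu_0$ does not charge $a$, so its first moment lies between $0$ and $\sum_i24a^2/y_i\le40a^2/B$. Normalize both measures and subtract their common mean $\mu$. ∎

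### A.2 Preliminary Results for the Upper Bounds

Let $\gamma(Q)=\int\rho\,dQ$, so that $\tilde Q=\rho Q/\gamma(Q)$. Then $\gamma(P)=p_-$ and $\tilde P$ is uniform on $K$. Put $\gamma_0=\min\{p_-/2,\ p_-^2/p_+\}$ and $\epsilon'=2\epsilon/p_-$.

**Lemma 8 (Rejection sampling).** *Let $\epsilon\le p_-/2$.*

*(a) If $Q\in\mathcal B^{\rm TV}(\epsilon)$, then $\gamma(Q)\ge\gamma_0$ and $\mathrm{TV}(\tilde Q,\tilde P)\le\epsilon'$. If $Q\in\mathcal P(P;\epsilon)$, then also $\tilde Q\ge(1-\epsilon')\tilde P$.*

*(b) If $Q\in\mathcal Q(\delta)$, then $\gamma(Q)\ge\gamma_0$, and $\tilde Q$ has a density $1+\tilde f$ on $K$ with $\|\tilde f\|_{C^s(K)}\lesssim1$ and $\int_K|\tilde f|\gtrsim\delta$.*

*Proof.* (a) Since $0\le\rho\le1$, we have $|\int_E\rho\,d(Q-P)|\le\epsilon$ for every measurable $E$. Thus $|\gamma(Q)-p_-|\le\epsilon$, and
$$p_-|\tilde Q(E)-\tilde P(E)|\le\epsilon+|\gamma(Q)-p_-|\le2\epsilon.$$
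In Huber's model, $\rho Q\ge(1-\epsilon)p_-\tilde P$ and $\gamma(Q)\le(1-\epsilon)p_-+\epsilon$. Hence $\tilde Q\ge(1-\epsilon/p_-)\tilde P$.

(b) Put $z=\int_K(1+f)\,dx$. Since $\int_K(1+f)\,dP=P(K)$, we have $p_-/p_+\le z\le p_+/p_-$. Also $\gamma(Q)=p_-z$ and $f=z\tilde f+z-1$ on $K$, which give the first two claims. The identity $\int_Kf\,dP=0$ gives $|z-1|P(K)\le z\int_K|\tilde f|\,dP$. Therefore $2\delta\le\int|f|\,dP\le2zp_+\int_K|\tilde f|$. ∎

When $\gamma(Q)\ge\gamma_0$, Step 2 of Algorithm 1 runs out of points with probability $o(1)$, uniformly in $Q$. At this cost, we treat the two batches as independent Poisson processes with intensity $N\tilde Q$.

Part (a) of the next lemma is an $L_1$ form of the binning argument in Arias-Castro et al. (2018).

**Lemma 9 (Binning and pilot).** *There are constants $c_1,C_1$ such that, for $r_0\le\delta\le1$, there are a grid with $J\asymp\delta^{-\kappa}$ cells and estimates $\hat f_j$ from the first batch with the following properties, uniformly over $Q\in\mathcal Q(\delta)$.*

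*(a) $J^{-1}\sum_j|f_j|\ge4\delta_1$, where $\delta_1=c_1\delta$.*

*(b) $\max_j|\hat f_j-f_j|\le C_1A_n$ with probability $1-o(1)$.*

*Proof.* (a) Take cells of side $h$, where $1/h$ is a multiple of $\ell+1$, and group them into cubic blocks of $(\ell+1)^d$ cells. On each block, $\tilde f$ is within $Ch^s$ of a polynomial $F$ of degree at most $\ell$.

A univariate polynomial of degree at most $\ell$ that integrates to zero on $\ell+1$ disjoint intervals has $\ell+1$ roots, and so vanishes. By taking tensor products, the cell integrals on a block determine $F$. Equivalence of norms and scaling then give $\sum_{I_j\subset E}|\int_{I_j}F|\ge c\int_E|F|$ for each block $E$. Summing over blocks,
$$\frac1J\sum_j|f_j|\ge c\int_K|\tilde f|-Ch^s.$$
Choose $h^s$ comparable to a small multiple of $\delta$ and apply Lemma 8(b).

(b) Let $G(x,y)$ be the kernel of the $L_2(K)$ projection onto piecewise polynomials of degree at most $\ell$, on a second grid of side $b\asymp A_n^{1/s}$. Then $|G|\lesssim b^{-d}$, and $G(x,y)=0$ unless $x$ and $y$ share a cube of that grid. So $G_j(y)=J\int_{I_j}G(x,y)\,dx$ satisfies $|G_j|\lesssim b^{-d}$ and $\int|G_j|\lesssim1$.

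Set $\hat f_j=N^{-1}\sum_yG_j(y)-1$, summing over the first batch. By Taylor's theorem, its bias is $O(b^s)=O(A_n)$. Its variance and the size of each summand are $O(b^{-d}/n)=O(A_n^2/\log n)$. Bernstein's inequality for Poisson integrals gives $\Pr(|\hat f_j-f_j|>C_1A_n)\le2n^{-3}$ for large $C_1$. Since $J\lesssim r_0^{-\kappa}\le n^2$, a union bound finishes the proof. ∎

The last lemma needs no bound on the $g_j$, which is what allows arbitrary contamination.

**Lemma 10 (Moment estimates).** *Let $m\in\{2,3,4\}$ and $x_m=(J^{m-1}/N^m)^{1/2}$. For any $\tilde Q$, any $\zeta\in[0,1]$ and any $W$ independent of the second batch,*
$$\Big|U_m-\frac1J\sum_{j\in W}g_j^m\Big|\le\frac1{4J}\sum_{j\in W}|g_j|^m+C(x_m+x_m^2)$$
*with probability at least $1-\min\{\alpha,\beta\}/8$.*

*Proof.* Condition on $W$. Put $u=J/N$ and $v_j=u(1+f_j)\le u(1+|g_j|)$. The $N_j$ are independent Poisson variables with means $(1+f_j)/u$. The generating function of (3) is
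$$H_j(y)=\sum_{m\ge0}Y_{j,m}\frac{y^m}{m!}=e^{(\zeta-1)y}(1+uy)^{N_j}.$$
It satisfies $\mathbb EH_j(y)H_j(z)=\exp\{g_j(y+z)+v_jyz\}$. Comparing coefficients gives $\mathbb EY_{j,m}=g_j^m$ and
$$\mathrm{Var}\,Y_{j,m}=\sum_{i=1}^mi!\binom mi^2v_j^i\,g_j^{2(m-i)}\lesssim v_jg_j^{2m-2}+v_j^m.$$

Let $b=(\sum_W|g_j|^m)^{1/m}$, so that $\sum_W|g_j|^i\le b^i$ for $i\ge m$. Since $2m-2\ge m$,
$$J^2\,\mathrm{Var}\,U_m\lesssim ub^{2m-2}+ub^{2m-1}+Ju^m+u^mb^m.$$
By Young's inequality, for any $\eta>0$,
$$J^2\,\mathrm{Var}\,U_m\le\eta^2b^{2m}+C_\eta^2(Ju^m+u^{2m}).$$
So the standard deviation of $U_m$ is at most $\eta b^m/J+C_\eta(x_m+x_m^2)$. Take $\eta$ small and apply Chebyshev's inequality. ∎

In each upper bound below, $\delta$ is the claimed rate multiplied by a large constant $\Lambda$, which is chosen last. If $\delta>1$, then $\mathcal Q(\delta)$ is empty and there is nothing to prove. We therefore assume $\delta\le1$. This gives $\epsilon\le1/\Lambda\le p_-/2$, so Lemmas 8 and 9 apply.

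### A.3 Proof of Theorem 1

*Lower bound.* Contaminating $P$ by a point mass at $x$ shows that $\|\Phi(x)\|\le\theta/\epsilon$ for every $x$. Use the construction of Appendix A.1 with $A=\epsilon^{2/(2+\kappa)}$. Let the $\xi_j$ be independent and uniform on $\{-\sigma A,\sigma A\}$, where $\sigma\le c_0$ is a small constant. Then
$$\mathbb E_\xi\|\mathbb E_{Q_\xi}\Phi\|^2=\sigma^2A^2\sum_j\Big\|\int\Phi\,(\varphi_j-\omega_j\chi)\,dP\Big\|^2\lesssim\frac{\sigma^2A^2\theta^2}{\epsilon^2J}\lesssim\sigma^2\theta^2.$$
For small $\sigma$, some choice of signs has $\|\mathbb E_{Q_\xi}\Phi\|\le\theta/2$. By (4), this $Q_\xi$ lies in $\mathcal Q(cA)$. It belongs to both hypotheses, so $\delta_n^*(\mathcal B)\ge cA$. The bound $r_0$ follows from the lower bound of Theorem 3, proved below.

*Upper bound.* Let $\delta=\Lambda\max\{r_0,\epsilon^{2/(2+\kappa)}\}$ and take the grid of Lemma 9. Let $\Phi$ be the vector $(\rho\mathbb 1_{I_j})_{j\le J}$ minus its mean under $P$. Since $\|\Phi\|\le2$, the ball of radius $\theta=2\epsilon$ contains $\mathcal P(P;\epsilon)$. Also $\sqrt J\theta\lesssim\epsilon\delta^{-\kappa/2}\le\delta/\Lambda$.

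For $Q$ in this ball, the vector $(\gamma(Q)\tilde Q(I_j))_j$ is within distance $\theta$ of the constant vector $(p_-/J)_j$. Hence $|\gamma(Q)-p_-|\le\sqrt J\theta$, and $\gamma(Q)\ge\gamma_0$. Projecting orthogonally to the constant vectors gives
$$\frac1J\sum_jf_j^2\le\frac{J\theta^2}{\gamma(Q)^2}\lesssim\frac{\delta^2}{\Lambda^2}.$$
Under $\mathcal Q(\delta)$, the same average is at least $16\delta_1^2$ by Lemma 9(a). Finally,
$$x_2/\delta^2\asymp(r_0/\delta)^{2+\kappa/2}\le\Lambda^{-2}.\tag{5}$$
Take $\zeta=0$ and let $W$ contain all cells. By Lemma 10, rejecting when $U_2>\delta_1^2$ has the required errors for large $\Lambda$. ∎

### A.4 Proof of the Lower Bounds in Theorems 2 and 3

Suppose a ball contains $\mathcal P(P;\epsilon)$. Point contamination gives $|g(x)-\mathbb E_Pg|\le\theta/\epsilon$ for all $x$ and all $g\in\mathcal G$. The ball therefore contains $\mathcal B^{\rm TV}(\epsilon/2)$. So it suffices to prove the bound $\underline r$ for Huber's model, and the bound $r_4$ for $\mathcal B^{\rm TV}(\epsilon/2)$ when $r_4\ge\max\{r_0,\epsilon\}$.

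*The term $\epsilon$.* Fix a non-zero $f\in\mathcal F$ with $|f|\le1$ and $\int f\,dP=0$, for instance $f_\xi$ with $A=1$ and $\xi_1=c_0$. Then $(1+\epsilon f)P$ lies in both $\mathcal P(P;\epsilon)$ and $\mathcal Q(c\epsilon)$.

*The terms $r_0,r_1,r_2,r_4$.* Let $\delta$ be the term in question. We may assume $\delta\ge\max\{r_0,\epsilon\}$, since otherwise it is dominated by another term. Note that $\delta\to0$ as $n\to\infty$, uniformly in $\epsilon$.

Take $A=\delta$ and $a=\sigma\delta$, where $\sigma\le c_0$ is a small constant. Let $\pi_1$ be uniform on $\{-a,a\}$, and choose $\pi_0$, $B$ and $q$ as follows.

| $\delta$ | $B$ | Prior $\pi_0$ | $q$ |
|---|---|---|---|
| $r_0$ | $\delta$ | point mass at $0$ | 2 |
| $r_1$ or $r_2$ | $\delta^2/\epsilon$ | the mean-zero law on $\{-\sigma^2\epsilon,\ B\}$ | 3 |
| $r_4$ | $\delta^2/\epsilon\le1$ | mass $a^2/(2B^2)$ at each of $\pm B$, the rest at $0$ | 4 |

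In each row, $B\ge\delta$, both priors are supported in $[-B,B]$, and $\mathbb E_{\pi_0}|\xi|\le2\sigma^2\epsilon$. In the first two rows, $\pi_0$ is supported in $[-\epsilon,\infty)$. In the last two rows, its second moment is $a^2$. Thus $\Delta_i=0$ for $i<q$, and $|\Delta_i|\le2a^2B^{i-2}$ for $i\ge q$. Only the third condition of Lemma 5 remains to be checked.

Put $Z_i=J\lambda^i\delta^4B^{2i-4}$. The bounds on $\Delta_i$ give
$$J\Gamma\le4\sigma^4Z_q\,e^{\lambda B^2}.$$
Since $J\asymp\delta^{-\kappa}$ and $\lambda\asymp n\delta^\kappa$, we have $Z_2\asymp n^2\delta^{4+\kappa}\ge1$. We claim that $Z_q\lesssim1$ and $\lambda B^2\lesssim1$ for $\delta\in\{r_0,r_1,r_4\}$, with constants independent of $\sigma$.

- For $r_0$, we have $Z_2\asymp1$ and $\lambda B^2\asymp\delta^{\kappa/2}$.
- For $r_1$, we have $Z_3\asymp n^3\delta^{8+2\kappa}/\epsilon^2=1$ and $\lambda B^2=Z_3/Z_2$.
- For $r_4$, we have $Z_4\asymp n^4\delta^{12+3\kappa}/\epsilon^4\le1$ and $(\lambda B^2)^2=Z_4/Z_2$.

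In these three cases, $J\Gamma\lesssim\sigma^4$. Since $\delta\le\min\{1,B\}$, we also have $\lambda(1+B)a^2\le2\sigma^2\lambda B^2\lesssim\sigma^2$. Moreover, $Je^{-1/a^2}\lesssim\delta^{-\kappa}e^{-1/\delta^2}\to0$. Lemma 6(b) now verifies the third condition for small $\sigma$ and large $n$.

For $\delta=r_2$, Lemma 6(c) gives
$$V\le2J\lambda^3a^2B\asymp\sigma^2n^3\delta^{4+2\kappa}/\epsilon=\sigma^2.$$
Here $\delta\ge\epsilon$ implies $n\delta^{1+2\kappa/3}\le1$, so $\lambda a^2\lesssim\sigma^2n\delta^{2+\kappa}\le\sigma^2$. In all four cases, Lemma 5 yields a lower bound of order $\delta$.

*The term $r_3/\log n$.* We may assume that this term is at least $\epsilon$, that is, $\epsilon\le A_n/\log^2n$. Take $A=A_n$, so that $\lambda A^2\asymp\log n$ and $J\lesssim n$. Choose an integer $m\asymp\log n$ with $m\ge\max\{e^2\lambda A^2,\ 4\log n\}$, and set
$$B=c_0A/m^2,\qquad a=\sigma\sqrt{\epsilon B}.$$
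Since $\epsilon\lesssim B$, a small constant $\sigma$ ensures $a\le B/2$. Take the laws of Lemma 7, for which $\mu\le40\sigma^2\epsilon\le\epsilon$. For large $n$, both are supported in $[-c_0A,c_0A]$.

The law $\pi_0$ has mean zero and support in $[-\mu,A]$. Hence $\mathbb E_{\pi_0}|\xi|\le2\mu$, and the common second moment is at most $\mu A$. We have $\lambda\mu A\le\lambda A^2/\log^2n\to0$. Furthermore,
$$\Gamma\le4\sum_{i>m}(e\lambda A^2/i)^i\le4e^{-m}\le4n^{-4},$$
so $V\to0$ by Lemma 6(a). Lemma 5 gives a lower bound of order $a\asymp r_3/\log n$. ∎

### A.5 Proof of the Upper Bounds in Theorems 2 and 3

**Huber's model.** Let $\delta=\Lambda\overline r$ and $T=U_2-U_3/B$. We have $B\asymp\delta^2/\epsilon\ge\Lambda^2\max\{A_n,\epsilon\}$. So, for large $\Lambda$,
$$C_1A_n+\epsilon'\le B/10,\qquad\epsilon'\le\delta_1/4.\tag{6}$$
Next,
$$\frac{x_3+x_3^2}{B\delta^2}\asymp\frac{\epsilon}{\delta^4}\Big(\frac{\delta^{-\kappa}}{n^{3/2}}+\frac{\delta^{-2\kappa}}{n^3}\Big)=\Big(\frac{r_1}\delta\Big)^{4+\kappa}+\Big(\frac{r_2}\delta\Big)^{4+2\kappa}\le2\Lambda^{-4}.$$
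Combine this with (5) and Lemma 10. For large $\Lambda$, with probability at least $1-\min\{\alpha,\beta\}/4$,
$$\Big|T-\frac1J\sum_{W}\Big(g_j^2-\frac{g_j^3}B\Big)\Big|\le\frac1{4J}\sum_W\Big(g_j^2+\frac{|g_j|^3}B\Big)+\frac{\delta_1^2}8.\tag{7}$$

*Calibration.* Under Huber's model, Lemma 8(a) gives $g_j\ge0$. Also $J^{-1}\sum_jg_j=\epsilon'$, because $\sum_jf_j=0$. For $g\ge0$,
$$\tfrac54g^2-\tfrac34g^3/B\le Bg.$$
Whatever the set $W$, the event (7) thus implies $T\le B\epsilon'+\delta_1^2/8\le\delta_1^2/4$. The test does not reject.

*Power.* Let $Q\in\mathcal Q(\delta)$ and work on the event of Lemma 9(b). By (6), every $j\in W$ has $g_j\le B/5$, and every $j$ with $g_j<0$ belongs to $W$. For all $g\le B/5$,
$$\tfrac34g^2-g^3/B-\tfrac14|g|^3/B\ge g^2/2.$$
By Lemma 9(a) and $\sum_jf_j=0$, the negative parts of the $f_j$ have average at least $2\delta_1$. Those of the $g_j$ therefore have average at least $\delta_1$. The event (7) and the Cauchy–Schwarz inequality give $T\ge\delta_1^2/2-\delta_1^2/8$, so the test rejects. Both error probabilities are at most $\min\{\alpha,\beta\}/4+o(1)$, which proves Theorem 3.

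**The total variation ball.** Let $\delta=\Lambda\max\{\overline r,r_4\}$. Keep the formula for $B$, but take $\zeta=0$. Then (5) and (6) still hold, and $g_j=f_j\ge-1$. Under the null, Lemma 8(a) gives $J^{-1}\sum_j|g_j|\le2\epsilon'$.

*Case $\delta\ge\Lambda\sqrt\epsilon$.* Here $B\ge1$ for large $\Lambda$, and we use the same set $W$ and rejection rule as before. For $-1\le g<0$,
$$\tfrac54g^2+\tfrac54|g|^3/B\le3B|g|.$$
Under the null, (7) thus gives $T\le6B\epsilon'+\delta_1^2/8=\delta_1^2/4$. The power argument is unchanged.

*Case $\delta<\Lambda\sqrt\epsilon$.* Now $r_4<\sqrt\epsilon$, so $r_4=(\epsilon/n)^{4/(12+3\kappa)}$. Put $W=\{j:|\hat f_j|\le B/10\}$ and
$$T'=U_2-U_4/B^2,\qquad T''=\frac1J\sum_{j\notin W}\mathrm{sign}(\hat f_j)\,Y_{j,1}.$$
Reject if $T'>\delta_1^2/4$ or $T''>\delta_1$. We have
$$\frac{x_4}{B^2\delta^2}\asymp\frac{\epsilon^2}{n^2\delta^{6+3\kappa/2}}=\Big(\frac{r_4}\delta\Big)^{6+3\kappa/2}\le\Lambda^{-6}.$$
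Since $B\lesssim\Lambda^2$, this also gives $x_4\le1$ for large $\Lambda$. By Lemma 10, (7) holds for $T'$ with the same probability, once $g_j^3/B$ and $|g_j|^3/B$ are both replaced by $g_j^4/B^2$.

Given the first batch, $T''$ has variance at most $1/N$. Since $\delta\ge\Lambda n^{-1/2}$, it is within $\delta_1/4$ of its conditional mean with probability at least $1-\min\{\alpha,\beta\}/4$. Work on these two events.

Under the null, $\frac54g^2-\frac34g^4/B^2\le3B|g|$ for all real $g$, so $T'\le\delta_1^2/4$. Also $T''\le2\epsilon'+\delta_1/4<\delta_1$. The test does not reject.

Under the alternative, work also on the event of Lemma 9(b). Then $|f_j|\le B/5$ on $W$, and $\hat f_j$ has the sign of $f_j$ off $W$. By Lemma 9(a), at least one of the following holds.

- $J^{-1}\sum_{j\notin W}|f_j|\ge2\delta_1$. Then $T''>\delta_1$.
- $J^{-1}\sum_{j\in W}|f_j|\ge2\delta_1$. Since $\frac34g^2-\frac54g^4/B^2\ge g^2/2$ for $|g|\le B/5$, we get $T'\ge2\delta_1^2-\delta_1^2/8$.

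In either case the test rejects, which proves Theorem 2. ∎

### A.6 Proof of Corollary 4

From (1),
$$\frac{r_1}{r_0}=\big(\epsilon_nn^{1/2}\big)^{\frac1{4+\kappa}},\qquad\frac{r_2}{r_0}=\Big(\epsilon_nn^{\frac{\kappa-4}{\kappa+4}}\Big)^{\frac1{4+2\kappa}}.$$

Suppose $\epsilon_n=O(n^{-t_*})$. Then both ratios are bounded, and $\epsilon_n=o(r_0)$. We also have $r_3=o(r_0)$, because $\frac12+\frac1{2+\kappa}>\frac4{4+\kappa}$. Thus $\overline r=O(r_0)$. Apply Theorem 3 with $\alpha=\beta=1/i$, and let $i\ge3$ grow sufficiently slowly with $n$. The resulting tests have power tending to one on $\mathcal Q(\Lambda_nr_0)$. Their rejection probability tends to zero uniformly on $\mathcal P(P;\epsilon_n)$, so they are qualitatively robust.

Otherwise, $R_n=\max\{r_1,r_2\}/r_0\to\infty$ along a subsequence. Choose $\Lambda_n\to\infty$ with $\Lambda_n=\sqrt{R_n}$ on that subsequence. Tests with the properties in the first statement would eventually have level $\alpha$ on $\mathcal P(P;\epsilon_n)$ and power $1-\beta$ on $\mathcal Q(\Lambda_nr_0)$. This contradicts the bound $\delta_n^*(\mathcal P(P;\epsilon_n))\gtrsim R_nr_0$ of Theorem 3. ∎
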